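# Matching Randomized Trials with Algorithmic Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

When subjects choose their own dose of a treatment, the dose–response curve is confounded, and recovering it from an instrumental variable (IV) is an ill-posed inverse problem. We show that the ill-posedness disappears when the instrument is a recommendation policy and the subjects are Bayesian. We extend the model of Ngo, Stapleton, Syrgkanis and Wu (2021) to a continuous dose and a $\beta$-smooth, strongly concave response. Each agent has a private prior, which may be arbitrarily correlated with their baseline reward. For $\beta\ge4$, a planner who can only send messages, and who starts from complete non-compliance, estimates the curve at all interior doses at rate $T^{-\beta/(2\beta+1)}$. This is the minimax rate of a randomized trial with enforced doses. Regression on the instrument alone is limited to $T^{-\beta/(2\beta+2)}$, however the recommendations are designed. The improvement comes from a new source of identification: Bayes' rule lets the planner select the same set of unobserved types at two different doses.

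## 1 Introduction

Many treatments come in amounts: milligrams of a drug, hours of training, kilograms of fertilizer. The object of interest is then the dose–response curve. A trial that enforces random doses on $T$ subjects estimates a $\beta$-smooth curve with error $T^{-\beta/(2\beta+1)}$, and no design does better across a range of doses (Stone, 1980; Castro et al., 2005). When subjects choose for themselves, the usual remedy is nonparametric IV regression, which is much less accurate. If the first stage smooths by $a$ derivatives, its rate is $T^{-\beta/(2\beta+2a+1)}$. For very smooth first stages, the rate is only a power of $\log T$ (Hall and Horowitz, 2005; Chen and Reiß, 2011).

Ngo et al. (2021) showed that a planner can build an instrument out of information alone. Their agents hold private priors and respond rationally to recommendations computed from earlier outcomes. With finitely many treatments, the planner makes a fraction of the agents comply and then runs IV regression. They left non-linear models open.

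In this paper, we ask whether such a planner can learn a whole curve as accurately as a randomized trial. The existing route through compliance is closed. Agents with different priors interpret a noisy message differently, and on a continuum they act differently. We show that a message which concentrates the chosen doses in an interval of length $h$ can be used for exploration only an $O(h)$ fraction of the time.

Nevertheless, the answer is yes. A Bayesian agent takes a dose below $x$ exactly when the posterior mean of the slope $\theta'(x)$ is negative. Multiply the likelihood of a message by $\theta'(x')/\theta'(x)$. The types who now fall below $x$ are exactly those who previously fell below $x'$, whatever their priors. The planner does not know this ratio, but a nearly unbiased estimate suffices, because agents average over the planner's sampling noise. This lets the planner measure the selection bias in a narrow range of doses without observing any agent's type.

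**Complete non-compliance.** In Section 3, we start from a rare event in the confounded data and spread approximate compliance across all doses. IV regression then attains the rate $T^{-\beta/(2\beta+2)}$ for every $\beta>2$.

**Residual non-compliance.** In Section 4, we let the doses scatter widely and construct recommendations that measure the resulting selection bias.

**Optimal estimation.** In Section 5, we combine the two mechanisms. Our main result, Theorem 5.1, gives the rate $T^{-\beta/(2\beta+1)}$ for $\beta\ge4$. Its leading constant does not depend on the probability of the initial rare event.

**Lower bounds.** In Section 6, we show that no policy improves this rate, even at a single dose fixed in advance. We also show that $T^{-\beta/(2\beta+2)}$ is a barrier for methods that use only the reduced form, even when the first stage is known exactly.

### 1.1 Related Work

The closest work is Ngo et al. (2021). We take from it the model of private priors with confounded rewards, and the idea of starting from an extreme value of a biased statistic. Hiding exploration among exploitation rounds is due to Mansour et al. (2015), following Kremer et al. (2014). Later work treats private types (Immorlica et al., 2019), estimation in clinical trials (Li and Slivkins, 2022) and conflicting priors (Ramalingam et al., 2026), all with finitely many actions. Schiffer and Sellke (2025) allow a continuum of actions, with linear rewards and a common prior. Alonso and Câmara (2016) study one-shot persuasion under heterogeneous priors.

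Nonparametric IV regression (Newey and Powell, 2003) takes the instrument as given. Its ill-posedness can be avoided by restricting the first stage, for instance to a scalar disturbance that can be recovered and controlled for (Newey et al., 1999; Imbens and Newey, 2009). Our types are entire priors and cannot be recovered from a choice. Chandak et al. (2024) adapt the distribution of the instrument, but keep the response to each of its values fixed.

Two of our tools have classical relatives. Integrating over an instrument with large support resembles the special regressor of Lewbel (2000). Extracting joint moments from linear combinations is familiar from random coefficient models (Beran and Hall, 1992).

## 2 Dose–Response Model

Fix $\beta>2$ and $L\ge2$, and let $r=\lceil\beta\rceil-1$. The class $\Theta$ consists of the functions $\theta:[0,1]\to\mathbb R$ such that:

- $|\theta^{(k)}|\le L$ for $0\le k\le r$, and $|\theta^{(r)}(x)-\theta^{(r)}(x')|\le L|x-x'|^{\beta-r}$;
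- $\theta''\le-1/L$, and $\theta'(x^*)=0$ at some *best dose* $x^*\in[0,1]$.

In particular,
$$\theta'(x)=k_\theta(x)\,(x^*-x),\qquad 1/L\le k_\theta(x)\le L. \tag{1}$$

In round $t\le T$, an agent of private type $u_t$ receives a recommendation $z_t$, chooses a dose $x_t\in[0,1]$, and obtains
$$y_t=\theta(x_t)+g_t .$$
The pairs $(u_t,g_t)$ are i.i.d. with law $Q$. Types have a fixed distribution $\mathcal U$ on an arbitrary space. The baseline reward satisfies $\mathbb E e^{\lambda g}\le e^{\lambda^2/2}$ for all $\lambda$, so its population mean is normalized to zero. Its dependence on the type is unrestricted. We call $\omega=(\theta,Q)$ the *state*.

**History and recommendation policy.** The planner observes $(z_t,x_t,y_t)$ and commits to a randomized map from histories to recommendations. A recommendation may be any message, and $\bot$ denotes the empty one.

**Beliefs, incentives, and action choices.** Type $u$ has a prior $\mathcal P^{(u)}$ over states. Agents know the policy, the population and their own round, but do not see the history. They choose
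$$x_t=\arg\max_x\ \mathbb E_{u_t}[\theta(x)\mid z_t].$$
Here $\mathbb E_\omega$ is expectation over the play in state $\omega$, and $\mathbb E_u=\int\mathbb E_\omega\,d\mathcal P^{(u)}(\omega)$. Our accuracy guarantees hold in every state.

**Notation.** The constants $c,C>0$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $\beta$, $L$ and the parameters $\kappa,\gamma$ introduced below. We write $\|\cdot\|_J$ for the supremum norm on $J$, and $\nu(\varphi)=\int\varphi\,d\nu$. Polynomials in the dose always have degree at most $r$.

### 2.1 Recommendations as Instruments

A recommendation has *likelihood* $f$ if it is sent with probability, or density, proportional to $f$. Here $f\ge0$ is a bounded function of the history. Let $X_u(f)$ be the dose that type $u$ takes on receiving it.

**Lemma 2.1 (Dose choice).** *If $\mathbb E_uf>0$, then for all $x,z\in[0,1]$,*
$$X_u(f)\le x\iff \mathbb E_u[\theta'(x)f]\le0, \tag{2}$$
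$$|X_u(f)-z|\le L^2\,\frac{\mathbb E_u[|x^*-z|f]}{\mathbb E_uf},\qquad X_u(f)\ge \frac{1}{L^2}\,\frac{\mathbb E_u[x^*f]}{\mathbb E_uf}. \tag{3}$$

*Proof.* The function $x\mapsto\mathbb E_u[\theta'(x)f]$ is strictly decreasing, nonnegative at $0$ and nonpositive at $1$. Its zero is $X=X_u(f)$, which gives (2). By (1), $X=\mathbb E_u[k_\theta(X)x^*f]/\mathbb E_u[k_\theta(X)f]$, which gives (3). ∎

**Local IV fit.** Given $r+1$ groups of samples, one for each of $r+1$ recommendations, the *local IV fit* is the polynomial $q$ for which $y-q(x)$ averages to zero in every group. Lemma A.1 shows that it is accurate whenever the groups' doses lie in separated intervals.

## 3 Overcoming Complete Non-Compliance

Initially the planner has no information, so recommendations have no effect. We make two assumptions. The first says that no agent rules out any dose. The second is the counterpart of the event $\xi$ of Ngo et al.: the observational data can look so bad that everyone would nearly abandon the treatment.

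**Assumption 3.1 (Knowledge assumption).** *The planner knows $\beta$, $L$, numbers $\kappa\ge1$ and $p>0$, and an event $\xi$ determined by $\ell_0$ initial rounds without recommendations. For every type $u$:*

1. *$\mathbb P_u[x^*\in I]\ge|I|/\kappa$ for every interval $I\subseteq[0,1]$;*
2. *$p\le\mathbb P_u[\xi]\le\kappa p$ and $\mathbb E_u[x^*\mid\xi]\le\varepsilon_0$.*

The constant $\varepsilon_0=\varepsilon_0(\beta,L,\kappa)>0$ is fixed in Appendix B. The planner needs no further knowledge of the priors or of $\mathcal U$.

**Grids and locators.** Call $h$ *admissible* if $1/h$ is a multiple of $r+1$. The grid points are $h/2,3h/2,\dots$. They divide into *blocks*, consecutive intervals of length $(r+1)h$ that partition $[0,1]$. By scaling, there is $C_r\ge1$, depending only on $r$, such that on every block $J$,
$$\|q\|_J+h\|q'\|_J\le C_r\max_{\text{grid points }z\in J}|q(z)|. \tag{4}$$
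Put $\eta=1/(20L^2C_r)$. Let $b$ be the right end of a block. A statistic $\hat x$ is an *$(h,b)$-locator* if
$$\mathbb P_u\big[\,|\hat x-\min(x^*,b)|>\eta h\,\big]\le(\eta h)^2/\kappa\quad\text{for all }u.$$

**Surveys.** Given such a locator, $\mathrm{Survey}(h,b,n)$ lasts $n\lceil2\kappa/(\eta h)^2\rceil$ rounds. Each grid point $z<b$ is assigned $n$ *exploration rounds*, in which $z$ is recommended. These disjoint sets of rounds are drawn privately and uniformly at random. In every other round, the planner recommends the grid point $z<b$ within $2\eta h$ of $\hat x$, or $\bot$ if there is none.

**Lemma 3.2 (Approximate compliance).** *In a survey, every agent who is recommended $z$ takes a dose within $h/(4C_r)$ of $z$.*

*Proof Sketch.* See Appendix B for the full proof. Exploitation produces $z$ with probability of order at least $h$, and exploration with probability of order $h^2$. Now apply (3). ∎

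To *update* after a survey, compute the local IV fit on each block of $[0,b]$ from the exploration rounds. If $b<1$, extend the last fit over the next block and move $b$ to the end of that block. The new $\hat x$ is a point of $[0,b]$ where the fitted slope is smallest in absolute value, with blocks taken to be closed.

Let $n(h,\delta)=\lceil h^{-2\beta}\log(2/(h\delta))\rceil$. The constants $h_0,\alpha_0,\dots,\alpha_r$ are fixed in Appendix B, and $n_0=n(h_0,(\eta h_0)^2/\kappa)$.

> **Algorithm 1: Overcoming complete non-compliance**
>
> 1. Send $\bot$ for $\ell_0$ rounds and record whether $\xi$ occurs.
> 2. For each $i=0,\dots,r$, run a phase of $n_0(1+\lceil1/(\alpha_ip)\rceil)$ rounds. Send "low" in $n_0$ randomly chosen exploration rounds. In the other rounds send "low" if $\xi$ occurred, and $\bot$ otherwise. Compute the local IV fit from these $r+1$ exploration groups. Set $b=(r+1)h_0$, and let $\hat x$ minimize the absolute fitted slope on $[0,b]$.
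> 3. While $b<1$, run $\mathrm{Survey}(h_0,b,n_0)$ and update.
> 4. For $h=h_0,h_0/2,\dots$, while $h\ge(T/\log^2T)^{-1/(2\beta+2)}$, run $\mathrm{Survey}(h,1,n(h,T^{-2}))$ and update.

**Lemma 3.3 (Locating the best dose).** *Under Assumption 3.1, if $T\ge C(\ell_0+1/p)$, then Algorithm 1 uses at most $T/5$ rounds. In every state, its output satisfies*
$$\mathbb P_\omega[\,|\hat x-x^*|>\varepsilon_T\,]\le T^{-2},\qquad \varepsilon_T=C\,(T/\log^2T)^{-\frac{\beta-1}{2\beta+2}}.$$

*Proof Sketch.* See Appendix B for the full proof. Diluting $\xi$ by different amounts produces separated groups of small doses. Each fit then extrapolates one block further, with slope error $O(h^{\beta-1})$. Since $\beta>2$, this is accurate enough to persuade agents on the next block. ∎

**Theorem 3.4 (Accuracy of IV regression).** *Under the conditions of Lemma 3.3, one further survey gives local IV fits $\hat\theta$ with*
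$$\sup_\omega\sup_{x\in[0,1]}\mathbb E_\omega(\hat\theta(x)-\theta(x))^2\le C\,T^{-\frac{2\beta}{2\beta+2}}.$$

*Proof.* Take an admissible $h\asymp T^{-1/(2\beta+2)}$. Since $\varepsilon_T=o(h)$, the output of Algorithm 1 is an $(h,1)$-locator. The remaining rounds allow $n\asymp Th^2\asymp h^{-2\beta}$. Lemmas 3.2 and A.1 bound the mean squared error by $C(h^{2\beta}+1/n)$. ∎

### 3.1 Algorithm 1 Extensions

Part 2 of Assumption 3.1 serves only to obtain an $(h_0,1)$-locator. Any policy that estimates $x^*$ consistently, uniformly over the agents' priors, can replace steps 1–3. So, given part 1, if the best dose can be learned at all in this sense, the rates in Theorems 3.4 and 5.1 are attainable.

Part 2 also follows from primitive conditions, as we prove in Appendix B.

**Proposition 3.5.** *Suppose all priors have densities in $[\kappa^{-1/2},\kappa^{1/2}]$ with respect to a prior $\mathcal P$ under which $\theta$ and $Q$ are independent. Suppose that, for some $\lambda$, $\theta''\ge-\lambda$ almost surely and $-\lambda x^2/2$ lies in the supremum-norm support of $\theta$. If the dose taken without a recommendation is not almost surely constant, then part 2 holds for some $\ell_0$, $\xi$ and $p$.*

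## 4 Overcoming Residual Non-Compliance

A survey explores in only an $O(h)$ fraction of its rounds, which accounts for the loss in Theorem 3.4. We now explore in a constant fraction of rounds and remove the selection bias directly.

Let $\beta\ge4$, fix $\gamma\in(0,1/2)$, and assume the conditions of Lemma 3.3. Choose admissible
$$h\asymp T^{-1/(2\beta+1)},\qquad h_1\asymp h^{(\beta+1)/(\beta-1)}.$$
Let $K=[\gamma/2,1-\gamma/2]$ and $\tau_j=jh$. The *windows* are the intervals $W_j=(\tau_j,\tau_{j+1}]$ whose closures lie in $K$. The output $\hat x$ of Algorithm 1 is frozen from now on. Define
$$A=\{\hat x\ge1-\gamma/4\},\qquad B=\{\hat x\le\gamma/4\},$$
and the constants
$$c_0=\frac{\gamma}{8L},\quad c_1=\frac{c_0\gamma}{16\kappa},\quad R=\frac{4L}{c_0},\quad M_1=\frac{4L}{c_1},\quad \bar a=\frac{(M_1+5)L}{c_1}.$$

**Iterated fit.** We need pilot estimates whose bias is much smaller than their noise. Split the $n$ exploration samples of each grid point into batches of sizes $1,2,4,\dots$, using $\lfloor\log_2n\rfloor$ batches. On each block, start from $q_0=0$ and define the polynomial $q_k$ by its values at the grid points:
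$$q_k(z)=q_{k-1}(z)+\big(\text{average of }y-q_{k-1}(x)\text{ over batch }k\text{ of }z\big).$$
The last iterate is the *iterated fit*. At an endpoint shared by two blocks, use the left one.

**Slope ratios.** Let $m=\lceil R\log T\rceil$. Let $d_0,\dots,d_m$ be the derivatives of the iterated fits from $m+1$ surveys at resolution $h_1$. With $\sigma=1_A-1_B$, put
$$\hat\Delta_j=\operatorname{clip}_{[-2L,2L]}\frac{d_0(\tau_{j+1})-d_0(\tau_j)}{h},\qquad \hat v_{ij}=\operatorname{clip}_{[c_0/2,\,2L]}\big(\sigma d_i(\tau_j)\big),$$
$$\hat\rho_j=\frac{\sigma\hat\Delta_j}{2L}\sum_{k=0}^m\prod_{i=1}^k\Big(1-\frac{\hat v_{ij}}{2L}\Big).$$
The sum is the standard geometric-series estimator of a reciprocal. The next lemma says that $1+h\hat\rho_j$ can stand in for $\theta'(\tau_{j+1})/\theta'(\tau_j)$.

**Lemma 4.1 (Shifting the threshold).** *We have $|\hat\rho_j|\le R$. For every type $u$ and $E\in\{A,B\}$,*
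$$\mathbb E_u\big[\theta'(\tau_j)(1+h\hat\rho_j)1_E\big]=\mathbb E_u\big[\theta'(\tau_{j+1})1_E\big]+O(h^{\beta+1}).$$

*Proof Sketch.* See Appendix C for the full proof. The slopes $d_i$ have bias $O(h^{\beta+1})$. For $\beta\ge4$ their noise is $O(h^{9/8})$, so clipping is negligible. The identity holds in each state, and hence under every prior. ∎

**Probes.** Let $\mathcal S=[2,3]\times[M_1,M_1+1]\times[0,1/R]^2$ and $\mathcal Z=[0,\bar a]\times\mathcal S$. Define
$$f_\circ=(1,\,1_B,\,0,\,0),\qquad f_j=(1,\,1_B,\,\hat\rho_j1_B,\,\hat\rho_j1_A).$$
In a *probe of kind $i$*, where $i$ is $\circ$ or a window index, the planner draws $(a,s)$ uniformly from $\mathcal Z$ and computes
$$\ell=a1_A+\langle s,f_i\rangle\in[1,Z],\qquad Z=\bar a+M_1+5.$$
The planner sends $(a,s)$ with probability $\ell/Z$, and sends $\bot$ otherwise. Let $X_{u,i}(a,s)$ be the dose that type $u$ takes on receiving $(a,s)$.

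Lemma A.2 associates a polynomial weight $\psi_F(a,s)$ with each polynomial $F(v_0,v_1,v_2,v_3)$ that vanishes at zero. We take $\psi_\circ=\psi_{v_1}$. For every window we take $\psi_j=\psi_{F_h}$, where
$$F_h(v)=(v_2+v_1v_3)\sum_{k=0}^r(hv_3)^k .$$
A probe gets weight $w=|\mathcal Z|\,\psi_i(a,s)\,Z/\ell$ if $(a,s)$ is sent, and $w=0$ otherwise. Thus $|w|\le C$.

> **Algorithm 2: Overcoming residual non-compliance**
>
> Each step uses at most $T/5$ rounds, on a publicly known schedule.
>
> 1. Run $\mathrm{Survey}(h,1,n)$ with $n\asymp Th^2$. Let $\tilde\theta$ be its iterated fit.
> 2. Run $\mathrm{Survey}(h_1,1,n_1)$ a total of $m+1$ times, with $n_1\asymp Th_1^2/\log T$. Compute all $\hat\rho_j$.
> 3. Run $\lfloor T/5\rfloor$ probes of kind $\circ$.
> 4. For each window $W_j$, run $\lfloor Th/5\rfloor$ probes of kind $j$.

**Lemma 4.2 (Selecting the same types twice).** *Let $S_u(x)=-\mathbb E_u[\theta'(x)1_B]/\mathbb E_u[\theta'(x)1_A]$. For every type $u$, we have $c\le S_u'\le C$ on $K$, and:*

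*(a) For $x\in K$,*
$$\int_{\mathcal Z}\psi_\circ\,1\{X_{u,\circ}\le x\}=S_u(x).$$

*(b) For every window,*
$$\int_{\mathcal Z}\psi_j\,1\{X_{u,j}\le\tau_j\}=\frac{S_u(\tau_{j+1})-S_u(\tau_j)}{h}+O(h^\beta).$$

*(c) For every kind $i$ and interval $I\subseteq[0,1-\gamma/2]$, the set $\{(a,s):X_{u,i}(a,s)\in I\}$ has volume at most $C|I|$.*

*Proof Sketch.* See Appendix C for the full proof. By (2), an agent falls below $x$ exactly when $a$ is below a threshold that is linear in $s$. Polynomial weights recover any polynomial in the four coefficients of this threshold. By Lemma 4.1, the coefficients at $\tau_j$ determine $S_u(\tau_{j+1})$ up to $O(h^{\beta+1})$. ∎

By (a), step 3 places type $u$ in the window $W_j$ with the unknown weight $S_u(\tau_{j+1})-S_u(\tau_j)$. By (b), step 4 reproduces that weight, type by type and magnified by $1/h$, on the wide range $[0,\tau_j]$. Over a wide range the noise in $\tilde\theta$ averages out, so the baseline rewards of these types can be measured accurately.

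Write $\operatorname{avg}_i$ for the average over probes of kind $i$, and define
$$\hat\nu_j(\varphi)=\tfrac1h\operatorname{avg}_\circ\big[w\,\varphi(x)1\{x\in W_j\}\big],\qquad \hat\mu_j=\tfrac1h\operatorname{avg}_\circ\big[w\,y\,1\{x\in W_j\}\big],$$
$$\hat\Gamma_j=\operatorname{avg}_j\big[w\,(y-\tilde\theta(x))\,1\{x\le\tau_j\}\big].$$

**Theorem 4.3 (Unconfounded window averages).** *Let $\nu_j$ be the positive measure on $W_j$ with density $h^{-1}\int S_u'(x)\,d\mathcal U(u)$. Its mass lies in $[c,C]$. In every state, and for every fixed $\varphi$ with $|\varphi|\le1$ on $W_j$,*
$$\mathbb E_\omega\big(\hat\nu_j(\varphi)-\nu_j(\varphi)\big)^2\le Ch^{2\beta},\qquad \mathbb E_\omega\big(\hat\mu_j-\hat\Gamma_j-\nu_j(\theta)\big)^2\le Ch^{2\beta}.$$

*Proof Sketch.* See Appendix C for the full proof. The statistic $\hat\Gamma_j$ estimates the confounding term in $\hat\mu_j$. It integrates the pilot's error over $O(1/h)$ independent blocks, which reduces the pilot's variance from $1/(Th^2)$ to $1/(Th)$. ∎

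## 5 Combined Recommendation Policy

The policy $\pi_c$ runs Algorithm 1 and then Algorithm 2. To estimate $\theta(x)$ for $x\in[\gamma,1-\gamma]$, let $W_j$ contain $x$ and put $J=[\tau_j,\tau_{j+2r+1}]$. Output $\hat\theta(x)=\hat q(x)$, where
$$\hat q\in\arg\min_{\|q\|_J\le2L}\ \max_{i\in\{j,j+2,\dots,j+2r\}}\big|\hat\nu_i(q)-\hat\mu_i+\hat\Gamma_i\big|.$$

**Theorem 5.1 (Recommendations match a randomized trial).** *Let $\beta\ge4$ and $\gamma\in(0,1/2)$, and let Assumption 3.1 hold. There is $C=C(\beta,L,\kappa,\gamma)$ such that, for all $T\ge C(\ell_0+1/p)$, policy $\pi_c$ satisfies*
$$\sup_\omega\ \sup_{x\in[\gamma,1-\gamma]}\ \mathbb E_\omega\big(\hat\theta(x)-\theta(x)\big)^2\le C\,T^{-\frac{2\beta}{2\beta+1}}.$$

*Proof.* Let $q^*$ be the Taylor polynomial of $\theta$ at $x$. For large $T$ it is feasible and $J\subseteq K$. With $i$ ranging over the $r+1$ selected windows, put
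$$\mathcal E_1=\max_i\sup_{\|q\|_J\le1}|\hat\nu_i(q)-\nu_i(q)|,\qquad \mathcal E_2=\max_i|\hat\mu_i-\hat\Gamma_i-\nu_i(\theta)|.$$
Apply Theorem 4.3 to the $r+1$ monomials rescaled to $J$. This gives $\mathbb E_\omega(\mathcal E_1^2+\mathcal E_2^2)\le Ch^{2\beta}$.

The objective at $q^*$ is at most $C(\mathcal E_1+\mathcal E_2+h^\beta)$, so the same is true at $\hat q$. Subtracting, and replacing $\hat\nu_i$ by $\nu_i$,
$$\max_i|\nu_i(\hat q-q^*)|\le C(\mathcal E_1+\mathcal E_2+h^\beta).$$
The selected windows are at distance at least $h$ from each other, so Lemma A.1 gives the same bound for $\|\hat q-q^*\|_J$. Since $q^*(x)=\theta(x)$, the claim follows. ∎

## 6 Lower Bounds

A mild, one-parameter disagreement is enough for our lower bounds. Fix a reference prior $\mathcal P$, let $u$ be uniform on $[0,1]$, and set
$$d\mathcal P^{(u)}\propto e^{ux^*}d\mathcal P. \tag{5}$$
The planner may know this population exactly and may use any messages. Let $p_t(W)$ be the fraction of types that choose a dose in $W$ after receiving $z_t$.

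**Lemma 6.1 (Exploration disperses doses).** *For every policy, round and interval $W$,*
$$p_t(W)\cdot\mathbb E_{\mathcal P}\big[\operatorname{dist}(x^*,W)^2\mid z_t\big]\le eL^2|W|.$$

Taking $W$ to be a point shows that a positive fraction of agents comply exactly only if the message identifies the best dose with certainty.

Let $\omega_v$ be the state with $\theta(x)=-(x-v)^2/2$ and with $g\sim\mathcal N(0,1)$ independent of $u$. Let $\mathcal P_0$ be the law of $\omega_v$ for uniform $v\in[0,1]$.

**Theorem 6.2.** *Consider the population (5) for any $\mathcal P\ge\frac12\mathcal P_0$, and let $T\ge C$.*

*(a) For every dose $x_0$, policy and estimator,*
$$\sup_\omega\mathbb E_\omega(\hat\theta(x_0)-\theta(x_0))^2\ge c\,T^{-\frac{2\beta}{2\beta+1}}.$$

*(b) If the policy and the estimator use only the pairs $(z_t,y_t)$, together with exact knowledge of the law of $x_t$ given $z_t$, then*
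$$\sup_\omega\sup_{x\in[1/4,1/2]}\mathbb E_\omega(\hat\theta(x)-\theta(x))^2\ge c\,T^{-\frac{2\beta}{2\beta+2}}.$$

*Proof Sketch.* See Appendix D for the proofs of both statements. Perturb the curve on a window $W$ far from the best dose. The information gained per round is $O(h^{2\beta}p_t(W))$ in (a) and $O(h^{2\beta}p_t(W)^2)$ in (b). Lemma 6.1 bounds both. ∎

For $\mathcal P=\mathcal P_0$, Proposition 3.5 shows that Assumption 3.1 holds with $\kappa=e^2$. Theorem 5.1 is therefore minimax optimal at each interior dose. Since half of $\mathcal P$ may be arbitrary, the bounds do not rely on the agents excluding the perturbed curves.

Part (a) also identifies what enforcement buys. It does not improve the rate for the whole curve. But a trial devoted to a single dose attains error $T^{-1/2}$, and no recommendation policy does.

Part (b) concerns the indirect regression model of Chen and Reiß (2011). They show that, when the errors are restricted only by the IV moment condition, nonparametric IV regression is at least as hard as that model. With Bayesian agents and designed recommendations, the comparison is strictly reversed.

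## 7 Conclusion

Recommendations alone can recover a confounded dose–response curve at the rate of a randomized trial. Approximate compliance is needed only to prepare the instrument. The final estimate rests on rational choice, which lets the planner compare the same types at different doses.

**Ethical Considerations.** Every agent chooses freely and knows the policy. However, the history is withheld, and the probes lead many agents away from the best dose, as a randomized trial does. Our guarantee concerns accuracy and not the participants' welfare.

**Future Work.** For $2<\beta<4$, we only place the optimal rate between those of Theorems 3.4 and 6.2(a). The analysis also uses a scalar dose, a concave curve common to all agents, and exact Bayesian updating. Vector-valued doses and heterogeneous curves remain open. We have not optimized the constants.

## A Theorems and Lemmas

**Lemma A.1 (Separated averages).** *Let $J\subseteq[0,1]$ be an interval of length at most $Mh$. Let $\nu_0,\dots,\nu_r$ be positive measures with masses in $[1/M,M]$, supported on closed subintervals of $J$ at mutual distance at least $h/M$. Then every polynomial satisfies*
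$$\|q\|_J+h\|q'\|_J\le C_M\max_i|\nu_i(q)|.$$
*For $\theta\in\Theta$, the equations $\nu_i(\hat q)=\nu_i(\theta)+e_i$ have a unique solution, and*
$$\|\hat q-\theta\|_J+h\|\hat q'-\theta'\|_J\le C_M\big(h^\beta+\max_i|e_i|\big).$$
*Here $C_M$ depends only on $M$, $\beta$ and $L$.*

*Proof.* By the mean value theorem, $\nu_i(q)=\nu_i(1)q(t_i)$ for some $t_i$ in the $i$th subinterval. Lagrange's formula at these separated nodes gives the first bound. Hence $q\mapsto(\nu_i(q))_i$ is injective, and so bijective.

The Taylor polynomial $q^*$ at a point of $J$ satisfies $\|\theta-q^*\|_J+h\|(\theta-q^*)'\|_J\le C_Mh^\beta$. Apply the first bound to $\hat q-q^*$. ∎

For a local IV fit, $\nu_i$ is the empirical dose distribution of group $i$, and $e_i$ is that group's average baseline reward.

**Lemma A.2 (Polynomial weights).** *Let $\mathcal S\subset\mathbb R^4$ be a box with nonempty interior. There is a linear map $F\mapsto\psi_F$, from polynomials on $\mathbb R^4$ with $F(0)=0$ to polynomials in $(a,s)$, such that*
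$$\int_{\mathcal S}\int_0^{\langle s,v\rangle}\psi_F(a,s)\,da\,ds=F(v)\quad\text{for all }v.$$

*Proof.* It suffices to treat $F(v)=v^\alpha$ with $|\alpha|=k\ge1$. The monomials of degree $k$ are linearly independent in $L^2(\mathcal S)$. So there is a polynomial $\chi$ with $\int_{\mathcal S}\chi(s)s^{\alpha'}ds=1\{\alpha'=\alpha\}$ whenever $|\alpha'|=k$. Take $\psi_F=ka^{k-1}\chi(s)/\binom k\alpha$, integrate in $a$, and expand $\langle s,v\rangle^k$. ∎

**Lemma A.3 (Two-point bound; see Tsybakov, 2009, Chapter 2).** *If two distributions have Kullback–Leibler divergence at most $1/2$, and a parameter differs between them by $\Delta$, then every estimator has mean squared error at least $\Delta^2/16$ under one of them.*

## B Missing Proofs for Section 3

The following fact is used throughout. Exploration rounds are chosen independently of the agents, and the dose is a fixed function of the type, the round and the message. Hence, in every state, the exploration samples within a group are i.i.d. They are also independent of the other groups and of the history preceding their phase.

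**Proof of Lemma 3.2.** Let $E_z=\{|\hat x-z|\le2\eta h\}$. Suppose the locator errs by at most $\eta h$. Because $z\le b-h/2$, the event $|x^*-z|\le\eta h$ implies $E_z$, and $E_z$ implies $|x^*-z|\le3\eta h$. Therefore
$$\mathbb P_u[E_z]\ge\frac{2\eta h}\kappa-\frac{(\eta h)^2}\kappa\ge\frac{\eta h}\kappa,$$
$$\mathbb E_u[|x^*-z|1_{E_z}]\le3\eta h\,\mathbb P_u[E_z]+\frac{(\eta h)^2}\kappa\le4\eta h\,\mathbb P_u[E_z].$$
In every round of the survey, the likelihood of $z$ is
$$f=(1-\zeta b/h)1_{E_z}+\zeta,\qquad \zeta=1/\lceil2\kappa/(\eta h)^2\rceil.$$
Since $\zeta b/h\le1/2$, we have $\mathbb E_uf\ge\eta h/(2\kappa)$. Thus
$$\frac{\mathbb E_u[|x^*-z|f]}{\mathbb E_uf}\le4\eta h+\frac{\zeta}{\mathbb E_uf}\le5\eta h.$$
By (3), the dose is within $5L^2\eta h=h/(4C_r)$ of $z$. ∎

**Proof of Lemma 3.3.** Set
$$M_0=8\kappa^2L^2,\qquad \alpha_i=h_0(2M_0^2)^{-i-1},\qquad \varepsilon_0=\alpha_r,$$
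with $h_0$ chosen below.

*The first block.* In phase $i$ of step 2, "low" has likelihood $f=1_\xi+\zeta_i$, where $\zeta_i=1/\lceil1/(\alpha_ip)\rceil\in[\alpha_ip/2,\alpha_ip]$. Assumption 3.1 gives $\mathbb E_ux^*\ge1/(2\kappa)$ and $\mathbb E_uf\le2\kappa p$. Hence
$$\frac{\alpha_i}{8\kappa^2}\le\frac{\mathbb E_u[x^*f]}{\mathbb E_uf}\le\varepsilon_0+\alpha_i\le2\alpha_i.$$
By (3), the doses of group $i$ lie in $[\alpha_i/M_0,M_0\alpha_i]$. These intervals lie in $[0,h_0]$ and are separated by $ch_0$, where $c$ does not depend on $h_0$. So Lemma A.1 applies on the first block.

*One update.* In a survey, Lemma 3.2 shows that the groups are separated by at least $h/2$. So Lemma A.1 applies on each block, and also on its union with the next block.

In both cases there are at most $1/h$ groups. With probability at least $1-\delta$, all their average baselines are at most $\sqrt{2\log(2/(h\delta))/n}$ in absolute value. For $n=n(h,\delta)$, the fitted slope then errs by at most $\epsilon=Ch^{\beta-1}$ on the updated interval $[0,b]$.

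Let $\bar x=\min(x^*,b)$. The choice of $\hat x$ gives $|\theta'(\hat x)|\le|\theta'(\bar x)|+2\epsilon$. Either $\theta'(\bar x)=0$, or $\theta'\ge\theta'(\bar x)>0$ on $[0,b]$. In both cases $|\theta'(\hat x)|-|\theta'(\bar x)|\ge|\hat x-\bar x|/L$. So, in every state,
$$\mathbb P_\omega\big[\,|\hat x-\min(x^*,b)|>C_1h^{\beta-1}\big]\le\delta, \tag{6}$$
where $C_1=C_1(\beta,L,\kappa)$. Fix an admissible $h_0$ with $C_1h_0^{\beta-2}\le\eta/2$.

*Induction.* Since (6) holds in every state, it holds under every prior. Step 2 and each iteration of step 3 therefore produce an $(h_0,b)$-locator for the new $b$. In step 4, the survey at resolution $h$ produces an $(h/2,1)$-locator, because $T^{-2}\le(\eta h/2)^2/\kappa$ for large $T$. Applying (6) to the last survey gives the stated error.

Steps 1–3 take at most $\ell_0+C/p$ rounds. Step 4 takes $\sum_hCh^{-2\beta-2}\log T\le CT/\log T$ rounds. ∎

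**Proof of Proposition 3.5.** Let $X$ be the dose of a random agent who receives no recommendation. Put $\theta_0(x)=-\lambda x^2/2$ and
$$H(\omega)=\operatorname{Cov}(X,\theta(X))+\operatorname{Cov}_Q(X,g).$$
The derivative of $\theta-\theta_0$ is nondecreasing and starts at $\theta'(0)\ge x^*/L$. Thus
$$\operatorname{Cov}(X,\theta(X))\ge\operatorname{Cov}(X,\theta_0(X))+x^*\operatorname{Var}(X)/L.$$
By independence and the support condition, the essential infimum of $H$ is
$$H_0=\operatorname{Cov}(X,\theta_0(X))+\operatorname{ess\,inf}\operatorname{Cov}_Q(X,g),$$
which is finite. Hence $H\ge H_0+x^*\operatorname{Var}(X)/L$ almost surely.

Let $\xi$ be the event that the sample covariance of dose and reward is at most $H_0+2\epsilon$. As $\ell_0\to\infty$, the law of large numbers gives
$$\liminf\mathcal P[\xi]\ge\mathcal P[H\le H_0+\epsilon]>0,\qquad \mathcal P[\xi,\ H>H_0+3\epsilon]\to0.$$
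So $\limsup\mathbb E_{\mathcal P}[x^*\mid\xi]\le3\epsilon L/\operatorname{Var}(X)$. Passing to $\mathcal P^{(u)}$ multiplies this conditional mean by at most $\kappa$. Take $\epsilon$ small, $\ell_0$ large and $p=\kappa^{-1/2}\mathcal P[\xi]$. ∎

## C Missing Proofs for Section 4

For $\beta\ge4$ we have $h_1\ge cT^{-5/27}$ and $\varepsilon_T=o(T^{-1/4})$. So, for large $T$, the frozen $\hat x$ is a locator at both resolutions $h$ and $h_1$.

Let $G=\{|\hat x-x^*|\le\gamma/8\}$. In every state, $G$ fails with probability at most $T^{-2}$. By (1),
$$\theta'\ge c_0\text{ on }[0,1-\gamma/2]\ \text{ under }A\cap G,\qquad \theta'\le-c_0\text{ on }[\gamma/2,1]\ \text{ under }B\cap G. \tag{7}$$
We write $\|\cdot\|_{\rm sg}$ for the sub-Gaussian norm of a random variable.

**Lemma C.1 (Iterated fit).** *Let $q$ be the iterated fit on a block $J$ of $\mathrm{Survey}(h,1,n)$, for any admissible $h$. In every state,*
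$$\Big\|\,\|q-\theta\|_J+h\|q'-\theta'\|_J\Big\|_{\rm sg}\le C(h^\beta+n^{-1/2}),$$
$$\|\mathbb E q-\theta\|_J+h\|\mathbb Eq'-\theta'\|_J\le C(h^\beta+n^{-2}).$$
*The fits on different blocks are independent.*

*Proof.* Let $q^*$ be a Taylor polynomial of $\theta$ on $J$, and let $e_k=q_k-q^*$. Write $|e|_*$ for the maximum of $|e|$ over the grid points of $J$. Let $\nu_{z,k}$ and $\bar g_{z,k}$ be the empirical dose distribution and the average baseline of batch $k$ at $z$. Then
$$e_k(z)=\big[e_{k-1}(z)-\nu_{z,k}(e_{k-1})\big]+\nu_{z,k}(\theta-q^*)+\bar g_{z,k}.$$
By Lemma 3.2 and (4), the bracket is at most $|e_{k-1}|_*/4$ in absolute value. Therefore
$$|e_k|_*\le\tfrac14|e_{k-1}|_*+Ch^\beta+\max_z|\bar g_{z,k}|.$$
Batch $k$ is independent of $e_{k-1}$, and $\mathbb E\bar g_{z,k}=0$. Taking expectations in the recursion and arguing in the same way gives
$$|\mathbb Ee_k|_*\le\tfrac14|\mathbb Ee_{k-1}|_*+Ch^\beta.$$
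We have $|e_0|_*\le C$ and $\|\max_z|\bar g_{z,k}|\|_{\rm sg}\le C2^{-k/2}$. Iterate both inequalities up to $k=\lfloor\log_2n\rfloor$, and apply (4) and Taylor's bound. Independence holds because different blocks use different samples. ∎

**Proof of Lemma 4.1.** Each factor $1-\hat v_{ij}/(2L)$ lies in $[0,1-1/R]$, so $|\hat\rho_j|\le R$.

Fix a state. The $d_i$ are i.i.d. and independent of $\hat x$. For $\beta\ge4$ we have $n_1\ge\sqrt T$ and $h_1^\beta\ge cT^{-20/27}$, so $n_1^{-2}\le Ch_1^\beta$. By Lemma C.1, the bias of $d_i(x)$ is $O(h_1^{\beta-1})=O(h^{\beta+1})$. The same lemma gives
$$\|d_i(x)-\theta'(x)\|_{\rm sg}\le Ch^{\beta+1}+C\sqrt{\log T}\;h^{\beta+\frac12-\frac{2(\beta+1)}{\beta-1}}\le Ch^{9/8},$$
since the exponent in the second term is at least $7/6$.

Now condition on a value of $\hat x$ for which $G\cap(A\cup B)$ holds. Put $\Delta_j=(\theta'(\tau_{j+1})-\theta'(\tau_j))/h\in[-L,L]$. By (7), $\sigma\theta'(\tau_j)\in[c_0,L]$. Both targets thus lie a constant distance inside their clipping intervals, and the unclipped errors have sub-Gaussian norm $O(h^{1/8})$. Clipping therefore changes each mean by $O(e^{-ch^{-1/4}})$. Hence
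$$\mathbb E\hat\Delta_j=\Delta_j+O(h^\beta),\qquad \bar v:=\mathbb E\hat v_{ij}=\sigma\theta'(\tau_j)+O(h^{\beta+1}).$$
By independence, and because $(1-1/R)^m\le1/T$,
$$\mathbb E\hat\rho_j=\sigma\,\mathbb E\hat\Delta_j\cdot\frac{1-(1-\bar v/(2L))^{m+1}}{\bar v}=\frac{\Delta_j}{\theta'(\tau_j)}+O(h^\beta).$$
It follows that $\theta'(\tau_j)(1+h\,\mathbb E\hat\rho_j)=\theta'(\tau_{j+1})+O(h^{\beta+1})$. Multiply by $1_E$, and average over $\hat x$ and then over $\mathcal P^{(u)}$. The complement of $G$ contributes $O(T^{-2})$. ∎

**Proof of Lemma 4.2.** Write $D_u(x)=\mathbb E_u[\theta'(x)1_A]$ and $N_u(x)=-\mathbb E_u[\theta'(x)1_B]$. Assumption 3.1 gives
$$\mathbb P_u[A\cap G],\ \mathbb P_u[B\cap G]\ge\gamma/(8\kappa)-T^{-2}.$$
By (7), for large $T$, we have $D_u\ge c_1$ on $[0,1-\gamma/2]$ and $N_u\ge c_1$ on $[\gamma/2,1]$. Both functions and their derivatives are bounded by $L$. Also $D_u'<0$ and $N_u'\ge\mathbb P_u[B]/L$. So on $K$,
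$$S_u'=\frac{N_u'}{D_u}-\frac{N_uD_u'}{D_u^2}\in[c,C].$$

For $x\in[0,1-\gamma/2]$, define
$$V_{u,i}(x)=-\frac{\mathbb E_u[\theta'(x)f_i]}{D_u(x)}\in\mathbb R^4.$$
This vector is bounded and Lipschitz in $x$, uniformly in $u$ and $i$. The message $(a,s)$ has likelihood $a1_A+\langle s,f_i\rangle$, so (2) gives
$$X_{u,i}(a,s)\le x\iff a\le\langle s,V_{u,i}(x)\rangle. \tag{8}$$
Moreover $X_{u,i}>0$ by (3), since the likelihood is at least $1$. Part (c) follows from (8) and the Lipschitz bound.

For $x\in K$, the threshold in (8) lies in $[0,\bar a]$. Indeed, $\langle s,f_i\rangle-s_11_B\in[1,4]$, where $s=(s_0,s_1,s_2,s_3)$. Hence
$$0=M_1c_1-4L\le-\mathbb E_u[\theta'(x)\langle s,f_i\rangle]\le(M_1+5)L.$$
Lemma A.2 now gives, for every $x\in K$,
$$\int_{\mathcal Z}\psi_F\,1\{X_{u,i}\le x\}=F(V_{u,i}(x)). \tag{9}$$
Taking $F=v_1$ proves (a).

For (b), let $v=V_{u,j}(\tau_j)$, so that $v_1=S_u(\tau_j)$. Lemma 4.1 says that
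$$N_u(\tau_{j+1})=D_u(\tau_j)(v_1+hv_2)+O(h^{\beta+1}),$$
$$D_u(\tau_{j+1})=D_u(\tau_j)(1-hv_3)+O(h^{\beta+1}).$$
Since $D_u\ge c_1$, $|v|\le C$ and $r+1\ge\beta$,
$$\frac{S_u(\tau_{j+1})-S_u(\tau_j)}h=\frac{v_2+v_1v_3}{1-hv_3}+O(h^\beta)=F_h(v)+O(h^\beta).$$
Apply (9) with $F=F_h$. ∎

**Proof of Theorem 4.3.** The bound on the mass follows from Lemma 4.2. Fix a state, and let $\mathcal H$ be the history before the probes. Given $\mathcal H$, probes of the same kind are i.i.d. The weight $w$ cancels the sending probability, so for any integrable $\Phi$,
$$\mathbb E[w\,\Phi(x,g)\mid\mathcal H]=\mathbb E_{(u,g)\sim Q}\int_{\mathcal Z}\psi_i(a,s)\,\Phi(X_{u,i}(a,s),g)\,da\,ds. \tag{10}$$
The functions $X_{u,i}$ do not depend on the realized history, because agents do not see it.

*Probes of kind $\circ$.* By Lemma 4.2(a), the image of the signed measure $\psi_\circ\,da\,ds$ under $X_{u,\circ}$ agrees with $dS_u$ on $W_j$. So (10) gives
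$$\mathbb E[\hat\nu_j(\varphi)\mid\mathcal H]=\nu_j(\varphi),\qquad \mathbb E[\hat\mu_j\mid\mathcal H]=\nu_j(\theta)+\Gamma_j,$$
where
$$\Gamma_j=\mathbb E_Q\Big[g\,\frac{S_u(\tau_{j+1})-S_u(\tau_j)}h\Big].$$
By Lemma 4.2(c), given $(u,g)$ and $\mathcal H$, the event $\{w\ne0,\ x\in W_j\}$ has probability at most $Ch$. Since $|w|\le C$ and $\mathbb Eg^2\le1$, both conditional variances are at most $C/(Th)\le Ch^{2\beta}$.

*Probes of kind $j$.* By (10) and Lemma 4.2(b),
$$\mathbb E[\hat\Gamma_j\mid\mathcal H]=\Gamma_j+O(h^\beta)+\lambda_j(\theta-\tilde\theta).$$
Here $\lambda_j$ is the image of $\psi_j\,da\,ds\,d\mathcal U$ under $X_{u,j}$, restricted to $[0,\tau_j]$. It is a nonrandom signed measure. By Lemma 4.2(c), it has a density bounded by $C$, and
$$\operatorname{Var}(\hat\Gamma_j\mid\mathcal H)\le\frac C{Th}\Big(1+\int_0^1(\theta-\tilde\theta)^2\Big).$$
By Lemma C.1, the right side has expectation $O(h^{2\beta})$.

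*The pilot.* We have $n\asymp Th^2\asymp h^{1-2\beta}$. By Lemma C.1, the mean of $\lambda_j(\theta-\tilde\theta)$ is $O(h^\beta+n^{-2})=O(h^\beta)$. This variable is a sum over at most $1/h$ independent blocks, each of $|\lambda_j|$-mass at most $Ch$. Its variance is therefore at most
$$\frac1h\cdot Ch^2\Big(h^{2\beta}+\frac1n\Big)\le Ch^{2\beta}.$$
Thus $\mathbb E_\omega(\hat\Gamma_j-\Gamma_j)^2\le Ch^{2\beta}$. Together with the bound for $\hat\mu_j$, this proves the theorem. ∎

## D Missing Proofs for Section 6

**Proof of Lemma 6.1.** Let $\mathbb E$ denote the posterior expectation under $\mathcal P$ given $z_t$. All types agree on the law of the play given the state. So type $u$'s posterior is this posterior tilted by $e^{ux^*}$, and the dose $X(u)$ solves
$$\mathbb E[\theta'(X)e^{ux^*}]=0.$$
If some $X(u)$ equals $0$ or $1$, then $x^*$ equals that endpoint almost surely, all types choose it, and the claim is immediate. Otherwise, implicit differentiation and (1) give
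$$X'(u)=\frac{\mathbb E[\theta'(X)\,x^*e^{ux^*}]}{\mathbb E[-\theta''(X)e^{ux^*}]}=\frac{\mathbb E[\theta'(X)(x^*-X)e^{ux^*}]}{\mathbb E[-\theta''(X)e^{ux^*}]}\ge\frac{\mathbb E(x^*-X)^2}{eL^2}.$$
Thus $\{u:X(u)\in W\}$ is an interval, of length $p_t(W)$. On it, $X'\ge\mathbb E[\operatorname{dist}(x^*,W)^2]/(eL^2)$, while $X$ increases by at most $|W|$. ∎

**Proof of Theorem 6.2.** Fix a smooth $\varphi$ supported in $[-1,1]$ with $\varphi(0)=1$. For an interval $W$ with center $x_W$ and radius $h\le1$, put
$$\varphi_W(x)=\epsilon h^\beta\varphi((x-x_W)/h).$$
For a small constant $\epsilon$, its derivatives of order at most $r$ and its Hölder constant are at most $1/2$. If $v\notin W$, adding $\varphi_W$ to the curve of $\omega_v$ gives a state $\omega_v^W$ with the same best dose and with curve in $\Theta$.

The law of the message given the history, and the law of the dose given the message, are the same in both states. By the chain rule, only the rewards contribute to the divergence.

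*(a)* Take $h=T^{-1/(2\beta+1)}\le1/8$ and $x_W=x_0$. The set of $v\in[0,1]$ with $|v-x_0|\ge1/4$ has measure at least $1/2$, and on it $\operatorname{dist}(v,W)\ge1/8$. Take expectations in Lemma 6.1, sum over $t$, and use $\mathcal P\ge\frac12\mathcal P_0$. This shows that some such $v$ satisfies $\mathbb E_{\omega_v}\sum_tp_t(W)\le CTh$. Then
$$\mathrm{KL}\big(\mathbb P_{\omega_v}\,\|\,\mathbb P_{\omega_v^W}\big)=\tfrac12\,\mathbb E_{\omega_v}\sum_t\varphi_W(x_t)^2\le C\epsilon^2Th^{2\beta+1}=C\epsilon^2.$$
For small $\epsilon$, Lemma A.3 applies with $\Delta=\epsilon h^\beta$.

*(b)* Take $h=T^{-1/(2\beta+2)}$, and choose at least $c/h$ disjoint intervals $W\subseteq[1/4,1/2]$ of radius $h$. For each of them, Lemma 6.1 gives
$$p_t(W)\,\mathbb P_{\mathcal P}[x^*\ge3/4\mid z_t]\le Ch.$$
Multiply by $p_t(W)$ and sum over $W$, using $\sum_Wp_t(W)\le1$. Taking expectations and summing over $t$,
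$$\mathbb E_{\mathcal P}\Big[1\{x^*\ge3/4\}\sum_t\sum_Wp_t(W)^2\Big]\le CTh.$$
So some $v\ge3/4$ and some $W$ satisfy $\mathbb E_{\omega_v}\sum_tp_t(W)^2\le CTh^2$.

Let $f_0$ and $f_1$ be the densities of $y_t$ given $z_t$ in the states $\omega_v$ and $\omega_v^W$. Both are mixtures of unit-variance Gaussians with means in $[-1,1]$. With $\phi$ the standard normal density,
$$|f_0(y)-f_1(y)|\le C\epsilon h^\beta p_t(W)\sup_{|\mu|\le1}|\phi'(y-\mu)|,\qquad f_1(y)\ge\phi(|y|+1).$$
Hence
$$\mathrm{KL}(f_0\|f_1)\le\int\frac{(f_0-f_1)^2}{f_1}\le C\epsilon^2h^{2\beta}p_t(W)^2.$$
The divergence between the two laws of $(z_t,y_t)_{t\le T}$ is therefore at most $C\epsilon^2Th^{2\beta+2}=C\epsilon^2$. Lemma A.3 at the dose $x_W$ completes the proof. ∎
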